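# Hierarchical models: A coupling proof of the diffusion limit for RWM-within-Gibbs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of Bédard's diffusion approximation for the RWM-within-Gibbs sampler with local proposal variances. The target has $n$ conditionally i.i.d. components, whose conditional density is positive and $C^2$, with a Lipschitz score and finite Fisher information. The chain is stationary, the local proposal scale has four moments, and the Lipschitz constant has two. A coupling keeps each rescaled component close, uniformly on bounded time intervals, to the solution of a Langevin equation whose coefficients are evaluated at the current mixing components. Weak convergence follows when the mixing components converge. It also follows when the proposal variance depends on them only through the conditional density, as the optimal variance does. An example shows that without some such condition the limit need not solve the equation.

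*Keywords:* coupling, Gaussian integration by parts, Langevin diffusion, local proposal variances, optimal scaling, time change

## 1. Introduction

The random walk Metropolis (RWM) algorithm is usually tuned by means of a diffusion limit. For a smooth product target in dimension $n$, with proposal variance $\ell^2/n$ and time accelerated by $n$, each component of the stationary chain approaches a Langevin diffusion. Maximizing the speed of this diffusion gives the acceptance rate 0.234 ([11]).

In a hierarchical model the components are independent only given a vector $\theta$ of mixing components. The RWM-within-Gibbs sampler updates $\theta$ and the other $n$ components in turn, so the scale $\ell$ may depend on $\theta$. The main theoretical result of Bédard [3], stated there as Corollary 3, is that a component then follows a Langevin equation with speed $2\ell^2(\theta)\Phi(-\ell(\theta)\sqrt{\mathcal I(\theta)}/2)$. Here $\mathcal I$ is the conditional Fisher information and $\theta$ is the latest value of the mixing components. The proof in [3] explains how to adapt the generator analysis of a companion paper [4].

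This paper gives a direct proof, under weaker moment assumptions. To first order, acceptance depends on the Gaussian proposal only through its projection on the gradient of the log-target. We generate that projection separately. This yields a coin that agrees with the true decision with high probability, yet is exactly independent of a Gaussian vector that is close to the true proposal noise. We may therefore toss the coin first and, on success, read the noise from a Brownian path. One integration by parts gives the drift, and Gronwall's inequality compares the chain with the diffusion.

The argument uses no central limit theorem, tightness criterion or martingale problem, and no theorem that turns convergence of generators into weak convergence. It needs no smoothness in $\theta$.

Section 2 gives the assumptions and Section 3 reviews earlier proofs. The theorem is stated and proved in Section 4, and Section 5 recovers the tuning rule.

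## 2. Framework

For $\theta\in\mathbb R^p$ and $\mathbf x\in\mathbb R^n$, the target density is

$$\pi(\theta,\mathbf x)=f_1(\theta)\prod_{i=1}^n f_\theta(x_i).$$

For every $\theta\in\mathcal X_1=\{f_1>0\}$, we assume that $f_\theta$ is a positive $C^2$ density on $\mathbb R$ whose score $s_\theta=(\log f_\theta)'$ satisfies

$$k(\theta)=\sup_x|s_\theta'(x)|<\infty,\qquad \mathcal I(\theta)=\int s_\theta^2f_\theta<\infty .$$

The dependence on $\theta$ is only required to be Borel measurable. The local scale is a Borel function $\ell:\mathcal X_1\to(0,\infty)$, and for $\theta\sim f_1$ we assume

$$\mathbb E[\ell^4(\theta)+k^2(\theta)]<\infty. \tag{1}$$

All of this follows from the assumptions of [3], which include $\mathbb E[\ell^{12}+k^4]<\infty$ and a fourth moment for the score.

Since $f_\theta'=s_\theta f_\theta$ and $f_\theta''=(s_\theta'+s_\theta^2)f_\theta$ are integrable, $\int f_\theta''=0$. Hence

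$$0<\mathcal I(\theta)=-\int s_\theta'f_\theta\le k(\theta). \tag{2}$$

By (1) and (2), $\ell^2k$ and $\ell^2\sqrt{\mathcal I}$ are integrable. With $\Phi$ the standard normal distribution function, put

$$a(\theta)=2\Phi\Big(-\tfrac12\ell(\theta)\sqrt{\mathcal I(\theta)}\Big),\qquad \upsilon(\theta)=\ell^2(\theta)\,a(\theta).$$

**Algorithm 1 (RWM-within-Gibbs).** *Start from $(\theta[0],\mathbf X[0])\sim\pi$. Given $(\theta[j],\mathbf X[j])=(\theta,\mathbf X)$, proceed as follows.*

*1) Let $\delta=\ell(\theta)/\sqrt n$ and $\mathbf Y=\mathbf X+\delta\mathbf Z$, where $\mathbf Z\sim\mathcal N(0,I_n)$. Put $R=\sum_i\log\{f_\theta(Y_i)/f_\theta(X_i)\}$. Set $\mathbf X[j+1]=\mathbf Y$ with probability $1\wedge e^R$, and $\mathbf X[j+1]=\mathbf X$ otherwise.*

*2) Move from $\theta$ to $\theta[j+1]$ by a Markov kernel that preserves $\pi(\cdot\,|\,\mathbf X[j+1])$ and does not depend on the order of the entries of $\mathbf X[j+1]$.*

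Step 2 covers the RWM updates of [3], in one block or one component at a time, with any proposal variances. We record the state just after each update of the mixing components. Thus $\theta[j]$ and $X_i[j]$ are the variables called $\mathbf X_{1:p}[j+1]$ and $X_{p+i}[j]$ in [3]. Both steps preserve $\pi$, so the recorded chain is stationary. Define

$$\Theta^n(t)=\theta[\lfloor nt\rfloor],\qquad W_i^n(t)=X_i[\lfloor nt\rfloor],\qquad \tau_n(t)=\int_0^t\upsilon(\Theta^n(r))\,dr .$$

We write $\Rightarrow$ for weak convergence in the Skorokhod topology. For two sequences of processes, $\approx$ means that their difference tends to zero in probability, uniformly on every bounded time interval.

## 3. Available proofs of diffusion limits

### 3.1. Product target densities

Roberts, Gelman and Gilks [11] show that the generators converge uniformly on sets of high probability, and then apply a general convergence theorem for Markov processes. Bédard [2] uses $\mathcal L^1$-convergence of generators. The proofs in [8] and [7] establish tightness and identify the limit through a martingale problem; [7] also covers non-smooth densities, which we do not. The approach of [15] rests on Mosco convergence of Dirichlet forms. A recent simple treatment of limiting acceptance rates and jumping distances, for many algorithms at once, is given in [6].

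The closest proof to ours is that of Mattingly, Pillai and Stuart [9], for targets obtained by a change of measure from a Gaussian product. They split the chain into drift and noise, prove an invariance principle for the noise, and use the continuity of the solution map of an integral equation. We keep their splitting and their use of Gronwall's inequality. The invariance principle is replaced by an exact Brownian representation, built on the Gaussian decomposition (4) below. Papp and Sherlock [10] use that same decomposition to synchronize the acceptances of two RWM chains.

### 3.2. Hierarchical target densities

Corollary 3 of [3] is derived from Theorem 2 of [4], which concerns the single-block RWM with a fixed scale. As described in [3], that theorem is proved by $\mathcal L^1$-convergence of generators, and its error terms must be bounded again when the scale is local. We use no result from either paper.

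Two other ideas below have antecedents. The matching in Step 3 of Section 4.2 is in the spirit of Tanaka's pathwise approach to propagation of chaos ([14], [5]). Slow movement of hyperparameters, which appears in Lemma 5, was analysed for Gibbs samplers in Gaussian inverse problems in [1].

## 4. The diffusion limit of the RWM-within-Gibbs

An *environment* is a càdlàg process $\Theta$ whose one-dimensional marginals have density $f_1$. A *Langevin process in the environment $\Theta$* is a solution of

$$dV(t)=\upsilon^{1/2}(\Theta(t))\,dB(t)+\tfrac12\,\upsilon(\Theta(t))\,s_{\Theta(t)}(V(t))\,dt, \tag{3}$$

where $V(0)$ has density $f_{\Theta(0)}$ given $\Theta$, and $B$ is a Brownian motion independent of $(\Theta,V(0))$. The noise is additive and $\mathbb E[\upsilon k]<\infty$, so Gronwall's inequality gives uniqueness.

**Theorem 2.** *Consider Algorithm 1 under the assumptions of Section 2, fix $i$, and let $n\to\infty$.*

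*(a) The sampler can be coupled with a Langevin process $V^n$ in the environment $\Theta^n$ so that $W_i^n\approx V^n$.*

*(b) If $\Theta^n\Rightarrow\Theta$, then $(\Theta^n,W_i^n)\Rightarrow(\Theta,V)$, where $V$ is a Langevin process in the environment $\Theta$.*

*(c) If $\ell(\theta)=\ell(\theta')$ whenever $f_\theta=f_{\theta'}$, then $W_i^n\Rightarrow V$, where $V$ is a Langevin process in the constant environment $\Theta\equiv\theta\sim f_1$. No convergence of $\Theta^n$ is required.*

Equation (3) is equation (5) of [3]. The environment is written there as $\mathbf W_{1:p}(t+dt)$, the mixing components just after their update, but no limit for these components is constructed. Theorem 2 covers both meanings of that notation. Part (a) takes the actual updated components, with $dt=1/n$, and needs no further hypothesis. Part (b) takes their limit whenever it exists.

Part (c) makes the limit of $W_i^n$ explicit. Its condition holds for every $\ell$ in an identifiable model, and for constant or locally optimal $\ell$ in any model. Example 6 shows that, in full generality, the environment in (a) cannot be replaced by a limiting one.

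By symmetry we take $i=1$ and write $W=W_1^n$.

### 4.1. One iteration

Let $(\theta,\mathbf X)\sim\pi$. Let $\mathbf e$ be the unit vector in the direction of $(s_\theta(X_i))_{i\le n}$, or $n^{-1/2}(1,\dots,1)$ if that vector vanishes. Draw independently $\xi\sim\mathcal N(0,1)$, $\boldsymbol\zeta\sim\mathcal N(0,I_n)$ and $u$ uniform on $(0,1)$, and set

$$\mathbf Z=\boldsymbol\zeta+(\xi-\mathbf e\cdot\boldsymbol\zeta)\,\mathbf e . \tag{4}$$

Given $(\theta,\mathbf X)$, the vector $\mathbf Z$ is $\mathcal N(0,I_n)$ and $\mathbf e\cdot\mathbf Z=\xi$. We use it in Algorithm 1, with acceptance indicator $A=\mathbb 1\{u<e^R\}$. The approximating coin is

$$\bar A=\mathbb 1\{u<e^{\bar R}\},\qquad \bar R=\lambda\xi-\lambda^2/2,\qquad\lambda=\ell(\theta)\sqrt{\mathcal I(\theta)} .$$

It does not involve $\boldsymbol\zeta$. The increment of the first component is $\Delta=\delta AZ_1$, and we compare it with $\bar\Delta=\delta\bar A\zeta_1$.

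Write $\mathbb E_0$ for expectation given $(\theta,\mathbf X)$, and let $\psi(r)=e^r\mathbb 1\{r<0\}$. Completing the square gives $\mathbb E_0\psi(\bar R)=\Phi(-\lambda/2)$, which is also the conditional probability that $\bar R\ge0$. Therefore

$$\mathbb E_0\psi(\bar R)=\tfrac12a(\theta),\qquad\mathbb E_0\bar A=a(\theta),\qquad \mathbb E_0\bar\Delta=0,\qquad n\mathbb E_0\bar\Delta^2=\upsilon(\theta). \tag{5}$$

**Lemma 3.** *As $n\to\infty$,*

$$\mathbb P(A\ne\bar A)\to0,\qquad n\mathbb E(\Delta-\bar\Delta)^2\to0,\qquad \mathbb E\big|n\mathbb E_0\Delta-\tfrac12\upsilon(\theta)s_\theta(X_1)\big|\to0 .$$

*Proof.* We first condition on $\theta$ and drop it from the notation. By Taylor's formula and $\mathbf e\cdot\mathbf Z=\xi$,

$$R=\ell\Big(\frac1n\sum_i s^2(X_i)\Big)^{1/2}\xi+\frac{\ell^2}n\sum_iZ_i^2\int_0^1(1-r)\,s'(X_i+r\delta Z_i)\,dr .$$

The coefficient of $\xi$ tends to $\lambda$ by the law of large numbers. The terms of the last sum are i.i.d. and bounded by $kZ_i^2/2$, so their average has variance $O(1/n)$. Their mean tends to $-\mathcal I/2$, by dominated convergence and (2). Thus $R-\bar R\to0$ in probability.

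It follows that $\mathbb P(A\neq\bar A)=\mathbb E|1\wedge e^R-1\wedge e^{\bar R}|\to0$. By symmetry, $\mathbb E(Z_1-\zeta_1)^2=2\mathbb Ee_1^2=2/n$. Hence

$$\sqrt n\,\|\Delta-\bar\Delta\|_2\le\ell\,\big\{\sqrt{2/n}+\|\zeta_1\|_4\,\mathbb P(A\ne\bar A)^{1/4}\big\}\to0 .$$

For the drift we use Gaussian integration by parts: $\mathbb E[Z_1g(Z_1)]=\mathbb Eg'(Z_1)$ whenever $g$ is locally absolutely continuous and $\mathbb E|g'(Z_1)|<\infty$ ([13]). As a function of $Z_1$, the probability $1\wedge e^R$ is locally Lipschitz. Its derivative is $\delta s(Y_1)\psi(R)$ almost everywhere, and grows at most linearly. So

$$n\mathbb E_0\Delta=\ell^2\,\mathbb E_0[s(Y_1)\psi(R)],\qquad\text{while}\qquad \tfrac12\upsilon\, s(X_1)=\ell^2\,\mathbb E_0[s(X_1)\psi(\bar R)]$$

by (5). The $\mathcal L^1$ distance between the two is at most

$$\ell^2\big\{k\delta+\sqrt{\mathcal I}\,\|\psi(R)-\psi(\bar R)\|_2\big\}.$$

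This tends to zero, because $\psi$ is bounded and continuous except at $0$, and $\bar R$ has a fixed law without atoms.

Finally we integrate over $\theta$ by dominated convergence. Given $\theta$, the three quantities in the lemma are bounded by $1$, $4\ell^2$ and $2\ell^2\sqrt{\mathcal I}$. The last bound holds because $\psi(R)\le e^R$, and a translation of $\mathbf x$ gives $\mathbb E[|s(Y_1)|e^R]=\mathbb E|s(X_1)|\le\sqrt{\mathcal I}$. □

### 4.2. The whole path

*Proof of Theorem 2(a).* A subscript $j$ on $\delta,\bar A,\Delta,\bar\Delta$ refers to the move from time $j$ to time $j+1$, and $\mathbb E_j$ denotes expectation given everything drawn before that move.

*Step 1: read the noise from a Brownian path.* Take an $n$-dimensional Brownian motion $\boldsymbol\beta$, independent of the initial state, and put $\sigma_0=0$. At time $j$, first draw $\xi$ and $u$. They determine $\bar A_j$, and we set $\sigma_{j+1}=\sigma_j+\delta_j^2\bar A_j$. If $\bar A_j=1$, take

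$$\boldsymbol\zeta=\{\boldsymbol\beta(\sigma_{j+1})-\boldsymbol\beta(\sigma_j)\}/\delta_j .$$

Otherwise draw $\boldsymbol\zeta$ afresh. Then complete the iteration using (4) and the true indicator $A$.

Earlier iterations have used $\boldsymbol\beta$ only up to the stopping time $\sigma_j$. By the strong Markov property, $\boldsymbol\zeta$ is $\mathcal N(0,I_n)$ and independent of all earlier draws, including $\xi$ and $u$. We have thus constructed Algorithm 1 exactly, every move has the law studied in Section 4.1, and

$$\sum_{j<m}\bar\Delta_j=\beta_1(\sigma_m).$$

*Step 2: sum the increments.* We have

$$X_1[m]=X_1[0]+\beta_1(\sigma_m)+\sum_{j<m}\mathbb E_j\Delta_j+M_m,\qquad M_m=\sum_{j<m}(\Delta_j-\bar\Delta_j-\mathbb E_j\Delta_j).$$

By (5), both $M_m$ and $\sigma_m-\tau_n(m/n)$ are martingales. Their variances are at most $m\mathbb E(\Delta-\bar\Delta)^2$ and $m\mathbb E[\ell^4]/n^2$. Lemma 3 and Doob's inequality show that both tend to zero in probability, uniformly over $m\le nT$, for any fixed $T$.

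Lemma 3 also lets us replace each $\mathbb E_j\Delta_j$ by $\upsilon(\theta[j])s_{\theta[j]}(X_1[j])/(2n)$, since the sum of the absolute errors has mean $o(1)$. As $\beta_1$ is continuous and $\mathbb E\tau_n(T)=T\mathbb E\upsilon$, we obtain

$$W(t)\approx X_1[0]+\beta_1(\tau_n(t))+\frac12\int_0^ts_{\Theta^n(r)}(W(r))\,d\tau_n(r). \tag{6}$$

Passing from the times $m/n$ to all $t$ costs nothing here. Indeed, by a union bound, the maximum of $O(n)$ variables with a fixed integrable law is $o(n)$ in probability.

*Step 3: make the noise independent of the environment.* Let $\omega_i=(X_i[0],\beta_i)$. Give $\mathbb R\times C[0,\infty)$ a metric $D\le1$ for locally uniform convergence. Given $\theta[0]$, the $\omega_i$ are i.i.d. with law $\nu$, the product of $f_{\theta[0]}$ and Wiener measure. Draw a fresh sample $\omega_1',\dots,\omega_n'$ from $\nu$. Choose $\rho$ uniformly among the permutations that minimize

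$$\frac1n\sum_iD(\omega_i,\omega'_{\rho(i)}),$$

and call the minimum $C_n$.

We have $\mathbb EC_n\to0$. To see this, fix $\theta[0]$ and $\varepsilon>0$. Take finitely many disjoint Borel sets of diameter at most $\varepsilon$ and total $\nu$-mass at least $1-\varepsilon$, and pair as many points as possible within each set. The law of large numbers gives $\limsup_n\mathbb E[C_n\,|\,\theta[0]]\le2\varepsilon$, and bounded convergence applies.

The construction in Step 1 treats all components alike, so permuting the $\omega_i$ preserves the joint law of $(\Theta^n,\omega,\omega')$. This has two consequences. First, $\mathbb ED(\omega_1,\omega'_{\rho(1)})=\mathbb EC_n\to0$. Second, $\rho(1)$ is uniform given $(\Theta^n,\omega')$, so $(\tilde x,\tilde\beta)=\omega'_{\rho(1)}$ has law $\nu$ given the entire path $\Theta^n$. By the first, (6) becomes

$$W(t)\approx\tilde x+\tilde\beta(\tau_n(t))+\frac12\int_0^ts_{\Theta^n(r)}(W(r))\,d\tau_n(r). \tag{7}$$

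*Step 4: compare.* Let $V^n$ solve (7) with equality. It exists because $\Theta^n$ is a step function and each $s_\theta$ is Lipschitz. Given $(\Theta^n,\tilde x)$, the process $\tilde\beta$ is a Brownian motion and $\tau_n$ is deterministic. Hence $\tilde\beta(\tau_n(t))=\int_0^t\upsilon^{1/2}(\Theta^n)\,dB$ for a Brownian motion $B$ independent of $(\Theta^n,\tilde x)$. So $V^n$ is a Langevin process in the environment $\Theta^n$.

If $\varepsilon_n$ is the supremum over $[0,T]$ of the absolute error in (7), Gronwall's inequality gives

$$\sup_{t\le T}|W(t)-V^n(t)|\le\varepsilon_n\exp\Big\{\frac12\int_0^Tk(\Theta^n)\,d\tau_n\Big\}.$$

The integral has mean $T\mathbb E[\upsilon k]<\infty$ for every $n$, so the right side tends to zero in probability. □

### 4.3. Passing to the limit

It remains to follow the coefficients of (3) as $n$ grows. Stationarity makes up for their lack of continuity in $\theta$.

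**Lemma 4.** *Let $\chi$ and $\kappa$ be Borel maps from $\mathcal X_1$ to separable metric spaces, such that $\chi(\theta)=\chi(\theta')$ implies $\kappa(\theta)=\kappa(\theta')$. Let $\vartheta_n$ and $\vartheta_n'$ each have density $f_1$. If $\operatorname{dist}(\chi(\vartheta_n),\chi(\vartheta_n'))\to0$ in probability, then the same holds for $\kappa$.*

*Proof.* By Lusin's theorem, both maps are continuous on a compact set $K$ of probability at least $1-\varepsilon$. On the compact set of pairs in $K^2$ whose $\kappa$-distance is at least $\varepsilon$, the $\chi$-distance is continuous and positive, hence bounded away from zero. Thus $\limsup_n\mathbb P\{\operatorname{dist}(\kappa(\vartheta_n),\kappa(\vartheta'_n))\ge\varepsilon\}\le2\varepsilon$. □

**Lemma 5.** *Let $\kappa$ be a Borel map from $\mathcal X_1$ to a separable metric space that depends on $\theta$ only through $f_\theta$. For every $t$, $\operatorname{dist}(\kappa(\Theta^n(t)),\kappa(\Theta^n(0)))\to0$ in probability.*

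*Proof.* Take $h\in C_c^\infty(\mathbb R)$ and put $G_\theta h=\frac12\upsilon(\theta)(h''+s_\theta h')$. By Lemma 3, (5) and the Cauchy–Schwarz inequality, $n\mathbb E_0\Delta^2-\upsilon(\theta)\to0$ in $\mathcal L^1$. Also $n\mathbb E|\Delta|^3\to0$. Taylor's formula and Lemma 3 then give

$$\mathbb E\big|n\mathbb E_0[h(X_1+\Delta)-h(X_1)]-G_\theta h(X_1)\big|\to0. \tag{8}$$

Let $F(\mathbf x)=n^{-1}\sum_ih(x_i)$, and let $P$ be the transition operator of the chain. Note that $\int(G_\theta h)f_\theta=\frac12\upsilon(\theta)\int(h'f_\theta)'=0$. Averaging (8) over the components and applying the law of large numbers given $\theta$, we find $n\|PF-F\|_{\mathcal L^1(\pi)}\to0$. Since $P$ is a contraction of $\mathcal L^1(\pi)$, for $m=\lfloor nt\rfloor$ we get

$$\mathbb E\{F(\mathbf X[m])-F(\mathbf X[0])\}^2=2\int F\,(F-P^mF)\,d\pi\le2\|h\|_\infty\,m\,\|F-PF\|_{\mathcal L^1(\pi)}\to0 .$$

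For each $j$, the $\mathcal L^2$ distance between $F(\mathbf X[j])$ and $\int hf_{\theta[j]}$ is at most $\|h\|_\infty/\sqrt n$. Therefore $\int hf_{\theta[m]}-\int hf_{\theta[0]}\to0$ in probability. Apply Lemma 4 with $\chi(\theta)=(\int h_qf_\theta)_{q\ge1}\in\mathbb R^{\mathbb N}$, where $(h_q)$ is a sequence in $C_c^\infty(\mathbb R)$ that is dense in $C_0(\mathbb R)$. □

*Proof of Theorem 2(b) and (c).* We first show that $s_{\Theta^n(r)}$ may be replaced by $s_{\theta[0]}$ in (7). Put

$$J_n(r)=\upsilon(\Theta^n(r))\,\big|s_{\Theta^n(r)}(W(r))-s_{\theta[0]}(W(r))\big|.$$

The law of $(\Theta^n(r),W(r))$ depends on neither $n$ nor $r$. Lemma 5, applied to $\kappa(\theta)=s_\theta\in C(\mathbb R)$ with locally uniform convergence, thus gives $J_n(r)\to0$ in probability.

By (6), $\sup_{r\le T}|W(r)|$ is bounded in probability, and hence so is $L_n=\sup_{r\le T}|s_{\theta[0]}(W(r))|$. On the event $\{L_n\le L\}$,

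$$J_n(r)\le\upsilon(\Theta^n(r))\,\{|s_{\Theta^n(r)}(W(r))|+L\},$$

and the right side has a fixed integrable law. So $\mathbb E[\mathbb 1\{L_n\le L\}\int_0^TJ_n]\to0$ for every $L$, and $\int_0^TJ_n\to0$ in probability.

Now let $U^n$ solve $U^n(t)=\tilde x+\tilde\beta(t)+\frac12\int_0^ts_{\theta[0]}(U^n(r))\,dr$. After the replacement, $U^n\circ\tau_n$ satisfies (7) with equality. Gronwall's inequality gives, under the assumptions of Section 2 alone,

$$W\approx U^n\circ\tau_n . \tag{9}$$

Given $\Theta^n$, the law of $U^n$ is $Q_{\theta[0]}$, where $Q_\theta$ is the law of the unit-speed Langevin diffusion for $f_\theta$ started from $f_\theta$.

For (c), Lemma 5 applies to $\kappa=\upsilon$. The variables $\upsilon(\Theta^n(t))$ have a fixed integrable law, so the convergence also holds in $\mathcal L^1$, and $\tau_n(t)\approx\upsilon(\theta[0])t$. The law of $(\theta[0],U^n)$ does not depend on $n$. Hence $W(t)\approx U^n(\upsilon(\theta[0])t)$, which is a Langevin process in the constant environment $\theta[0]$.

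For (b), it suffices by (9) to find the limit in law of $(\Theta^n,U^n\circ\tau_n)$. By Skorokhod's representation we may assume that $\Theta^n\to\Theta$ almost surely. Then $\Theta^n(t)\to\Theta(t)$ almost surely for $t=0$ and for all but countably many $t$, so $\Theta$ is an environment. For these $t$, Lemma 4 with $\chi$ the identity gives $\kappa(\Theta^n(t))\to\kappa(\Theta(t))$ in probability, for every Borel $\kappa$. Put $\tau(t)=\int_0^t\upsilon(\Theta(r))\,dr$, and let $U$ have law $Q_{\Theta(0)}$ given $\Theta$. We make three choices of $\kappa$.

- With $\kappa=\upsilon$, we get $\tau_n\approx\tau$ as above.
- With $\kappa(\theta)=\int H'\,dQ_\theta$, we get $\mathbb E[H(\Theta^n,\tau_n)H'(U^n)]\to\mathbb E[H(\Theta,\tau)H'(U)]$ for all bounded continuous $H$ and $H'$.
- With $\kappa(\theta)=s_\theta$ and Lemma 5, we get $s_{\Theta(t)}=s_{\Theta(0)}$ for almost every $t$, almost surely.

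The second point says that $(\Theta^n,\tau_n,U^n)\Rightarrow(\Theta,\tau,U)$. Composition of continuous paths is continuous, so $(\Theta^n,W)\Rightarrow(\Theta,U\circ\tau)$. By the third point and the time change of Step 4, $U\circ\tau$ solves (3). □

**Example 6.** Let $p=1$, and let $f_1$ and every $f_\theta$ be standard normal. Update $\theta$ by RWM with proposal variance 1. Choose a bounded $\ell$ such that $\upsilon(\theta)$ is not almost surely constant. All the assumptions of [3] hold.

The chain $\theta[j]$ is ergodic and its law does not depend on $n$, so $\tau_n(t)\approx t\,\mathbb E\upsilon$. By (9), $W$ converges to an Ornstein–Uhlenbeck process with quadratic variation $t\,\mathbb E\upsilon$. If this process solved (3), we would have $\upsilon(\Theta(t))=\mathbb E\upsilon$ for almost every $t$, which is impossible when $\Theta(t)\sim f_1$. Here (3) describes the chain in the sense of Theorem 2(a), but holds for no limiting environment.

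## 5. Tuning the RWM-within-Gibbs

By Lemma 3 and (5), the acceptance rate of the $n$-dimensional block tends to $\mathbb E[a(\theta)]$. With $y=\ell\sqrt{\mathcal I}/2$, the speed is $\upsilon=8y^2\Phi(-y)/\mathcal I$. As in [11], it is largest at a value of $y$ close to 1.19. This gives the rule of [3],

$$\hat\ell(\theta)=\frac{2.38}{\sqrt{\mathcal I(\theta)}},$$

with limiting acceptance rate 0.234 (both constants are rounded).

This scale depends on $\theta$ only through $f_\theta$, so Theorem 2(c) applies when $\mathbb E[\mathcal I^{-2}+k^2]<\infty$. In the normal-gamma-Student example of [3], both $\mathcal I$ and $k$ are multiples of a $\Gamma(3,1)$ variable. That example is therefore covered, although $\mathbb E[\hat\ell^{12}]=\infty$.

The bound on the acceptance rate of the best fixed scale (Proposition 4 of [3], after [12]) concerns only the function $\upsilon$, and we do not revisit it.

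## 6. Discussion

The only estimates on the Metropolis rule are those of Lemma 3, which come from the law of large numbers and one integration by parts. No rate of convergence is needed for the log acceptance ratio, because the drift formula is exact and the noise error is a martingale. The $\mathcal L^1$-convergence of generators, on which the argument of [3] rests, is the by-product (8).

For a product target with constant $\ell$, we have $\tau_n(t)=\upsilon t$, and neither Step 3 nor Section 4.3 is needed. Lemma 3 and Steps 1, 2 and 4 then prove the one-component limit of [11] for every positive $C^2$ density with Lipschitz score and finite Fisher information.

Lemma 5 also bears on how the result is read. Over $O(n)$ iterations the conditional density $f_\theta$ is asymptotically constant, even though $\theta$ is updated at every iteration. The local rule thus optimizes the exploration of the current conditional distribution. Movement between different conditional distributions takes longer, and this limit does not describe it.
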